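\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vv}[1]{{\boldsymbol{#1}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Power matrix Mittag--Leffler vectors]{Multivariate power matrix Mittag--Leffler distributions closed under linear combinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every $\beta>0$ and in every dimension, we construct random vectors with a positive density on the open orthant whose non-negative linear combinations are all power matrix Mittag--Leffler distributed, with tail index $\beta$ and a bounded number of phases. When the Mittag--Leffler parameter is allowed to vary, these vectors approximate every absolutely continuous law on the orthant whose tail is asymptotic, in total variation, to a homogeneous measure of order $-\beta$. The relative error is uniform over all thresholds, and every spectral measure occurs as a weak limit. For $\beta>1$ we show that neither the existing power class nor a common stable factor yields such vectors. Heavy tails are essential: the construction also works for matrix-Burr laws, whereas a vector whose linear combinations are matrix-Weibull with a common shape above one is concentrated on finitely many rays.
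\end{abstract}
\maketitle

\section{Introduction}

A joint model for several risks is mostly used to evaluate portfolios. It is therefore convenient if every non-negative linear combination of the risks belongs to the same family as the individual risks. For light tails, multivariate phase--type distributions have this property, see \citet{Kul} and \citet{BN}, and \citet{Per} for the relation between the two definitions given there. For heavy tails, \citet{ABB21} proposed the same programme with the matrix Mittag--Leffler (MML) distributions of \citet{ABB20a} as marginals. Their aim was a model for the whole positive orthant, describing body and tail together without the choice of a threshold.

MML distributions with heavy tails have infinite mean. An arbitrary tail index $\beta$ is obtained by a power transform, but \citet{ABB21} note that this transform in general destroys closure under linear combinations. Their vectors are also tail-independent. The fractional phase--type class of \citet{ABB20b} admits tail dependence, but its closure property again concerns tail indices below one. One can instead multiply a multivariate phase--type vector by a common random factor \citep{FKS}. This preserves closure and allows any tail index, with marginals that are scale mixtures of phase--type laws \citep{ABBY}, such as the matrix-Pareto laws of type II. It does not settle the question for power MML laws with finite mean: can a vector with a joint density have all its portfolios in that family, and how much dependence can such a vector have?

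In this paper we show that such vectors exist for every common tail index $\beta$, and that they are dense in a strong sense. Our main result, Theorem \ref{th:main}, applies to any absolutely continuous law on $\R_+^n$ whose tail is asymptotic in total variation to a homogeneous measure of order $-\beta$. It provides an approximating vector with a positive density, all of whose portfolios are power MML with tail index $\beta$ and with a bounded number of phases. The Mittag--Leffler parameter $\alpha<1$ and the bound depend on the target and on the accuracy. The conditional law above a threshold is approximated in total variation, and portfolio exceedance probabilities are approximated in relative error, at all thresholds simultaneously. The denseness theorem of \citet{ABB21} concerns weak convergence, which gives no such control of the tail.

We also show why a new construction is needed when $\beta>1$. In the heavy-tailed power class of \citet{ABB21}, the sum of two components is never power MML unless they are mutually exclusive (Theorem \ref{th:indep}). With a common stable factor, closure forces the vector onto finitely many rays (Theorem \ref{th:rigid}). We avoid the second obstruction by applying the stable factor to a \emph{signed} measure. This measure is built so that its projections are positive, and so that it becomes positive itself after multiplication by the factor. Its building blocks are reciprocals of Dirichlet vectors with half-integer parameters. Their projections can be computed because sums of inverse gamma variables with half-integer shapes are finite mixtures of such variables, a fact found in \citet{Wit} and \citet{BV}.

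Section \ref{sec:ph} collects the univariate background, and Section \ref{sec:obs} proves the two obstructions. Section \ref{sec:harm} introduces the building blocks. Section \ref{sec:main} contains the construction and the denseness results. Section \ref{sec:ex} gives explicit formulas and examples, and Section \ref{sec:concl} concludes.

\section{Phase--type and matrix Mittag--Leffler distributions}\label{sec:ph}

\subsection{Notation}
Throughout, $n\ge2$, $\vv e$ is a vector of ones, and $|\vv x|=x_1+\dots+x_n$ for $\vv x\in\R_+^n$. The unit simplex is $\Sigma=\{\vv\xi\in\R^n_+:|\vv\xi|=1\}$. Factors in a product of random variables are independent unless their joint law is specified. We write $(a)_j=a(a+1)\cdots(a+j-1)$. For a polynomial $P$, we let $P^\sharp$ be the polynomial whose coefficients are the absolute values of those of $P$. The letters $c,C$ denote positive constants that may change from line to line and may depend on parameters already fixed.

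The \emph{log-density} of a measure on $(0,\infty)$ is its density with respect to $\mathrm{d}x/x$. For a finite signed measure $\tau$ and a random element $V$, one scalar and the other scalar or vector valued, $\tau\star V$ is the image of $\tau\otimes\law(V)$ under multiplication. We identify a function $g$ on $(0,\infty)$ with the measure $g(x)\,\mathrm{d}x/x$, so that $(g\star V)(x)=\E g(x/V)$ for scalar $V>0$. The operator
\[ D=-x\frac{\mathrm d}{\mathrm dx} \]
multiplies the Mellin transform $\int_0^\infty x^sg(x)\,\mathrm{d}x/x$ by $s$.

\subsection{Phase--type distributions}
A phase--type (PH) variable $W$ of order at most $p$ has survival function $\vv\pi e^{\vv Ty}\vv e$, where $\vv\pi$ is a probability vector and $\vv T$ is an invertible $p\times p$ sub-intensity matrix. Its moments are
\begin{equation}\label{eq:phmom}
\E W^s=\Gamma(1+s)\,\vv\pi(-\vv T)^{-s}\vv e,\qquad s>-1.
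\end{equation}
By the theorem of \citet{OC}, a law on $(0,\infty)$ with rational Laplace transform is PH if and only if it has a continuous positive density on $(0,\infty)$ and the transform has a unique pole of maximal real part.

More generally, say that a function $h$ has \emph{order at most $p$} if $h(y)=\vv\pi e^{\vv My}\vv b$ with vectors $\vv\pi,\vv b\ge\vv0$ and a $p\times p$ matrix $\vv M$ with non-negative off-diagonal entries. Such bounds add under sums and multiply under products, by direct and Kronecker sums. They are unchanged by rescaling $y$ and by multiplication with $ce^{\rho y}$, $\rho\in\R$. By O'Cinneide's theorem, a linear combination of functions $y^le^{\rho y}$, $\rho\in\R$, has finite order if it is positive on $[0,\infty)$.

A probability density of order at most $p$ is PH of order at most $p$. To see this, delete all states that are not on a path from the support of $\vv\pi$ to that of $\vv b$. Then all entries of $e^{\vv My}$ are integrable and $\vv v=-\vv M^{-1}\vv b$ is strictly positive. Conjugation by $\operatorname{diag}(\vv v)$ gives a PH representation.

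We shall need a uniform version of O'Cinneide's theorem in which the degree of the dominant term may drop.

\begin{lemma}\label{lem:order}
For $\vv\xi\in\Sigma$, let $h_{\vv\xi}=P_{\vv\xi}+r_{\vv\xi}$, where $P_{\vv\xi}$ is a polynomial of degree at most $d$ and $r_{\vv\xi}$ is a linear combination of finitely many fixed functions $y^le^{-\rho y}$, $\rho>0$. Suppose that all coefficients are continuous in $\vv\xi$ and that, for all $\vv\xi$,
\[ h_{\vv\xi}\ge c\ \text{ on }[0,\infty),\qquad P_{\vv\xi}\ge cP^\sharp_{\vv\xi}\ \text{ on }[y_1,\infty). \]
Then the functions $h_{\vv\xi}$ have bounded order.
\end{lemma}

\begin{proof}
We may assume $c\le1\le d$. We start with two observations.

(a) Let $\deg P_{\vv\xi_0}=d_0$, so that $h_{\vv\xi_0}\ge c'(1+y)^{d_0}$. Consider a space that contains $h_{\vv\xi_0}$ and is spanned by $1,\dots,y^{d_0}$ and finitely many functions $y^le^{-\rho y}$, $\rho>0$. All its elements near $h_{\vv\xi_0}$ are positive on $[0,\infty)$. Hence $h_{\vv\xi_0}$ is interior to a simplex whose vertices have finite order, and the order is bounded near $h_{\vv\xi_0}$.

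(b) Let $P\neq0$ have degree at most $d$ and a root $\rho e^{\mathrm i\vartheta}$, with $\rho>0$, $|\vartheta|\le\pi$ and $P(\rho)\ge cP^\sharp(\rho)$. Then
\[ cP^\sharp(\rho)\le|P(\rho)-P(\rho e^{\mathrm i\vartheta})|\le d|\vartheta|P^\sharp(\rho), \]
so $|\vartheta|\ge\vartheta_0=c/d$. Suppose now that $P(0)>0$ and $P\ge cP^\sharp$ on all of $[0,\infty)$. Then $P/P(0)$ is a product of rescaled factors $1+y$ and
\[ 1-2y\cos\vartheta+y^2=(1-2y\cos\vartheta_0+y^2)+2(\cos\vartheta_0-\cos\vartheta)y . \]
The first bracket is a fixed positive polynomial, and the last coefficient is non-negative. So the order of $P$ is bounded in terms of $c$ and $d$.

Each $h_{\vv\xi}$ has finite order. By compactness it suffices to bound the orders along the tail of a sequence $\vv\xi\to\vv\xi_0$. Along it, $d_0$ roots of $P_{\vv\xi}$ converge to those of $P_{\vv\xi_0}$, and any others tend to infinity. Write $P_{\vv\xi}=P_1P_2$, where $P_2(y)=\prod(1-y/z)$ runs over the latter roots. Then $P_1$ has degree $d_0$, and $P_1\to P_{\vv\xi_0}$, $P_2\to1$ coefficientwise. Eventually the roots of $P_2$ have modulus above $y_1$, so $|\arg z|\ge\vartheta_0$ by (b). Thus
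\[ P_2(y)\ge\prod\big(\sin(\vartheta_0/2)(1+y/|z|)\big)\ge2c_1P_2^\sharp(y),\qquad y\ge0, \]
with $2c_1=\sin(\vartheta_0/2)^d$. It follows that $P_2-c_1\ge c_1(P_2-c_1)^\sharp$, so $P_2-c_1$ has bounded order by (b). Finally,
\[ h_{\vv\xi}=(P_2-c_1)(P_1+r_{\vv\xi})+\big[c_1P_1+(1+c_1-P_2)r_{\vv\xi}\big]. \]
Here $P_1+r_{\vv\xi}\to h_{\vv\xi_0}$ and the square bracket tends to $c_1h_{\vv\xi_0}$, both within a fixed space as in (a). Both therefore have bounded order.
\end{proof}

\subsection{Power matrix Mittag--Leffler distributions}
For a random variable $Z>0$ and $\kappa>0$, let $\F(Z,\kappa)$ be the family of laws of $ZW^{1/\kappa}$ with $W$ phase--type. These are scaled inhomogeneous PH laws in the sense of \citet{BY}. The choice $Z=1$ gives the matrix-Weibull laws of shape $\kappa$.

For $0<\alpha<1$, let $S_\alpha$ be positive stable with Laplace transform $\exp(-u^\alpha)$. It has a positive density on $(0,\infty)$, and the following formulas are classical (for the series, see \citealp[XVII.6]{Fel}):
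\begin{align}
\E S_\alpha^{\alpha s}&=\frac{\Gamma(1-s)}{\Gamma(1-\alpha s)},\qquad \operatorname{Re}s<1,\label{eq:smom}\\
\Prob(S_\alpha^\alpha>x)&=\frac1\pi\sum_{j\ge1}(-1)^{j-1}\frac{\Gamma(j\alpha)\sin(\pi j\alpha)}{j!}\,x^{-j},\qquad x>0.\label{eq:series}
\end{align}
Given $\beta>0$, put $Z_\alpha=S_\alpha^{\alpha/\beta}$. Its density is asymptotic to $\beta x^{-\beta-1}/\Gamma(1-\alpha)$ at infinity. The \emph{power MML} laws of \citet{ABB20a} with parameter $\alpha$ and tail index $\beta$ form the family
\[ \F_{\alpha,\beta}=\F(Z_\alpha,\beta). \]
Their survival functions are $\vv\pi E_{\alpha,1}(\vv Tx^\beta)\vv e$, where $E_{\alpha,b}(z)=\sum_{j\ge0}z^j/\Gamma(\alpha j+b)$. Their mean is finite exactly when $\beta>1$.

Following the terminology of \citet{ABB21}, we make the following definition.

\begin{definition}
A random vector $\vv X$ in $\R_+^n$ is \emph{$\F(Z,\kappa)$ in the wide sense} if $\ip{\vv w}{\vv X}$ has a law in $\F(Z,\kappa)$ for every non-zero $\vv w\ge\vv0$. It has \emph{bounded order} if the PH variables involved can be chosen with orders bounded in $\vv w$.
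\end{definition}

\section{Obstructions to product representations}\label{sec:obs}

There are two natural ways to attach stable factors to a random vector: one factor for each coordinate, or one factor for all. The first gives the power class of \citet{ABB21}, in which $(W_1,W_2)$ below is bivariate phase--type.

\begin{theorem}\label{th:indep}
Let $X_i=(W_iS_{\alpha_i}^{\alpha_i})^{1/\beta_i}$, $i=1,2$, where $0<\alpha_i<1$, $\beta_i>1$, and the two stable variables and the pair $(W_1,W_2)$ are independent. Suppose that $W_1,W_2\ge0$ have finite second moments and that $\Prob(W_1W_2>0)>0$. Then $X_1+X_2$ is not power MML for any parameters, even if an atom at zero is allowed.
\end{theorem}

\begin{proof}
By \eqref{eq:series}, $|\Prob(S_\alpha^\alpha>x)-x^{-1}/\Gamma(1-\alpha)|\le Cx^{-2}$ for all $x>0$. So whenever $\E W^2<\infty$,
\begin{equation}\label{eq:second}
\Prob\big((WS_\alpha^\alpha)^{1/\beta}>x\big)=\frac{\E W}{\Gamma(1-\alpha)}x^{-\beta}+O(x^{-2\beta}).
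\end{equation}
Let $\beta=\beta_1\le\beta_2$. Conditioning on $(W_1,W_2)$ gives $\Prob(X_1>x,X_2>x)=O(x^{-2\beta})$. Hence
\[ \Prob(X_1+X_2>x)\sim\Prob(X_1>x)+\Prob(X_2>x)\sim c_0x^{-\beta} \]
for some $c_0>0$. By \eqref{eq:second} we also have $\Prob(\max(X_1,X_2)>x)\ge c_0x^{-\beta}-Cx^{-2\beta}$. Restricting $(W_1,W_2)$ to a compact subset of $(0,\infty)^2$ of positive probability gives
\[ \Prob(x-1<X_1\le x,\ 1<X_2\le2)\ge cx^{-\beta-1} \]
for large $x$. Adding the two estimates, we get
\[ \Prob(X_1+X_2>x)\ge c_0x^{-\beta}+cx^{-\beta-1}-Cx^{-2\beta}. \]
If the sum were power MML, its tail would be $c_0x^{-\beta}+O(x^{-2\beta})$ by \eqref{eq:second}. This is impossible because $\beta+1<2\beta$.
\end{proof}

The next proof uses Hankel determinants of moments, as \citet{BN} do for matrix-exponential vectors. The additional point is that the recurrence extends to the moment of order $-1$.

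\begin{theorem}\label{th:rigid}
In each of the following cases, $\vv X$ is concentrated on finitely many rays from the origin.
\begin{enumerate}
\item[(i)] $\vv X$ is $\F(Z,\kappa)$ in the wide sense, $\kappa>1$, and $\E Z^k<\infty$ for all integers $k\ge-1$.
\item[(ii)] $\vv X$ is $\F_{\alpha,\beta}$ in the wide sense, $\beta>1$, and $\vv X=Z_\alpha\vv Y$ for a random vector $\vv Y$ independent of $Z_\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $i$. For $t>0$ and integers $k\ge-1$ put
\[ m_k(t)=\frac{\E(|\vv X|+tX_i)^k}{\Gamma(1+k/\kappa)\,\E Z^k}. \]
This is a polynomial in $t$ when $k\ge0$. Since $\kappa>1$, formula \eqref{eq:phmom} gives $m_k(t)=\vv\pi\vv B^k\vv e$ for all $k\ge-1$. Here $\vv\pi$ and the invertible matrix $\vv B=(-\vv T)^{-1/\kappa}$ depend on $t$.

The sequence $(\vv\pi\vv B^k\vv e)_{k\in\mathbb Z}$ satisfies a minimal linear recurrence of some order $r(t)\ge1$, with non-zero characteristic roots. Its Hankel determinants of size $r(t)$ are therefore non-zero, and those of size $r(t)+1$ vanish. Some value $r$ is taken for uncountably many $t$, and for these
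\[ \det(m_{j+l-1}(t))_{0\le j,l\le r}=0,\qquad \det(m_{j+l-1}(t))_{1\le j,l\le r}\ne0. \]
The entry $m_{-1}(t)$ occurs just once in the first determinant, and its cofactor is the second determinant. So $m_{-1}$ agrees with a rational function on an uncountable set.

Up to a constant, $m_{-1}(t)=\int(1+tv)^{-1}\tau(\mathrm dv)$, where
\[ \tau(\mathrm dv)=\E\big[|\vv X|^{-1};\,X_i/|\vv X|\in\mathrm dv\big] \]
is a finite measure on $[0,1]$. This integral is analytic off $(-\infty,-1]$ and hence rational there. By Stieltjes inversion, $\tau$ has finite support. Thus each $X_i/|\vv X|$ takes finitely many values.

(ii) By \eqref{eq:smom}, the characteristic function of $\log Z_\alpha$ has no zeros. We may therefore cancel $Z_\alpha$ in $Z_\alpha\ip{\vv w}{\vv Y}\overset d=Z_\alpha W^{1/\beta}$. So $\vv Y$ is $\F(1,\beta)$ in the wide sense, and (i) applies.
\end{proof}

\begin{remark}
The bounds $\kappa>1$ and $\beta>1$ in Theorem \ref{th:rigid} are sharp. Let $\kappa\le1$, put $S_1=1$, and let $\vv W$ have independent exponential coordinates. Then $\ip{\vv w}{\vv W}/S_\kappa$ is matrix-Weibull of shape $\kappa$, by \citet[Example 3.2]{ABBY}. Hence $Z\vv W/S_\kappa$ has a density and is $\F(Z,\kappa)$ in the wide sense, for any $Z$.
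\end{remark}

\section{Harmonic mixtures}\label{sec:harm}

For $\vv k\in\mathbb N_0^n$, let $G_1,\dots,G_n$ be independent gamma variables with shapes $k_i+\frac12$ and unit scale, and let $G$ be their sum. Put
\[ \vv V_{\vv k}=\Big(\frac G{G_1},\dots,\frac G{G_n}\Big),\qquad a_{\vv k}=\min_ik_i+\tfrac12,\qquad A_{\vv k}=|\vv k|+\tfrac n2. \]
The reciprocals of the coordinates of $\vv V_{\vv k}$ form a Dirichlet vector independent of $G$. We have $\E|\vv V_{\vv k}|^s<\infty$ for $s<a_{\vv k}$.

\begin{definition}
A \emph{harmonic mixture} is a probability law $\sum_{\vv k}\rho_{\vv k}\star\vv V_{\vv k}$, where the sum is finite and the functions $\rho_{\vv k}$ are strictly positive on $(0,\infty)$.
\end{definition}

A change of variables shows that it has the positive density
\begin{equation}\label{eq:dens}
f(\vv x)=\sum_{\vv k}\Gamma(A_{\vv k})\,r^{A_{\vv k}}\rho_{\vv k}(r)\prod_{i=1}^n\frac{x_i^{-k_i-3/2}}{\Gamma(k_i+1/2)},\qquad r=\Big(\sum_{i=1}^n\frac1{x_i}\Big)^{-1},
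\end{equation}
on $(0,\infty)^n$.

In the rest of this section $n\ge3$ is odd. Then $A_{\vv k}-a_{\vv k}$ is a positive integer. With $B_{\vv k}\sim\operatorname{Beta}(a_{\vv k},A_{\vv k}-a_{\vv k})$, the function
\begin{equation}\label{eq:Q}
Q_{\vv k}(s)=\frac1{\E B_{\vv k}^{-s}}=\frac{(a_{\vv k}-s)_{A_{\vv k}-a_{\vv k}}}{(a_{\vv k})_{A_{\vv k}-a_{\vv k}}}
\end{equation}
is a polynomial. We parametrize a non-zero $\vv w\ge\vv0$ by
\[ \gamma(\vv w)=\Big(\sum_i\sqrt{w_i}\Big)^2,\qquad \xi_i=\sqrt{w_i/\gamma(\vv w)},\qquad \vv\xi\in\Sigma. \]
Then $\ip{\vv w}{\vv V_{\vv k}}=\gamma(\vv w)U_{\vv k,\vv\xi}$, where $U_{\vv k,\vv\xi}=G\sum_i\xi_i^2/G_i$. We have $U_{\vv k,\vv\xi}\le|\vv V_{\vv k}|$, and $U_{\vv k,\vv\xi}\ge1$ by the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:kernel}
There are polynomials $p_{\vv k,\vv\xi}$ of degree at most $\deg Q_{\vv k}$, with coefficients polynomial in $\vv\xi$, such that
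\begin{equation}\label{eq:kernel}
Q_{\vv k}(s)\,\E U_{\vv k,\vv\xi}^s=p_{\vv k,\vv\xi}(s),\qquad\operatorname{Re}s<a_{\vv k}.
\end{equation}
Consequently, if $\phi$ is smooth and every $D^j\phi$ is $O(\min(x,1/x)^b)$ for some $b>0$, then
\begin{equation}\label{eq:operator}
(Q_{\vv k}(D)\phi)\star U_{\vv k,\vv\xi}=p_{\vv k,\vv\xi}(D)\phi.
\end{equation}
\end{lemma}

\begin{proof}
We use the Bessel polynomials
\[ q_j(z)=\sum_{l=0}^j\binom jl\binom{2j}l^{-1}\frac{(2z)^l}{l!}. \]
If $G'$ is gamma with shape $j+\frac12$, then $1/(4G')$ has Laplace transform $e^{-\sqrt u}q_j(\sqrt u)$, see \citet{BV}. As in that paper, expand
\begin{equation}\label{eq:expand}
\prod_iq_{k_i}(\xi_iz)=\sum_{j=0}^{|\vv k|}c_j(\vv\xi)q_j(z).
\end{equation}
The $c_j$ are polynomials in $\vv\xi$. Since $|\vv\xi|=1$, comparison of Laplace transforms shows that the law of $\sum_i\xi_i^2/G_i$ is the linear combination, with coefficients $c_j(\vv\xi)$, of the inverse gamma laws of shapes $j+\frac12$. The smallest $j$ with $c_j(\vv\xi)\neq0$ gives a tail of exact order $x^{-j-1/2}$. Hence $c_j(\vv\xi)=0$ for $j<k_*=\min_ik_i$. With $a=a_{\vv k}$ we obtain
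\[ \E\Big(\sum_i\frac{\xi_i^2}{G_i}\Big)^s=\frac{\Gamma(a-s)}{\Gamma(a)}\,p_{\vv k,\vv\xi}(s),\qquad p_{\vv k,\vv\xi}(s)=\sum_{j=k_*}^{|\vv k|}c_j(\vv\xi)\frac{(a-s)_{j-k_*}}{(a)_{j-k_*}}. \]
By independence of $G$ and $\vv V_{\vv k}$, this expectation also equals $\E U_{\vv k,\vv\xi}^s\,\Gamma(A_{\vv k}-s)/\Gamma(A_{\vv k})$, which proves \eqref{eq:kernel}. Both sides of \eqref{eq:operator} are continuous and integrable for $\mathrm dx/x$, and by \eqref{eq:kernel} their Mellin transforms agree on the imaginary axis.
\end{proof}

The polynomials $p_{\vv k,\vv\xi}$ may have positive zeros, and their degree may drop on the boundary of $\Sigma$. For equal even indices there is nevertheless a uniform positivity estimate.

\begin{lemma}\label{lem:pos}
Let $m\ge2$ be even, $\vv m=(m,\dots,m)$ and $\kappa>0$. There are $c,s_1>0$, depending only on $n,m,\kappa$, with the following property. If $\phi(x)=x^{-\sigma}e^{-\lambda x^\kappa}$ with $\sigma\ge-\kappa$ and $\lambda\ge0$, then
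\[ p_{\vv m,\vv\xi}(D)\phi(x)\ge c\,p^\sharp_{\vv m,\vv\xi}(\zeta)\,\phi(x)\ge c\,\phi(x) \]
for all $\vv\xi\in\Sigma$ and all $x>0$ such that $\zeta=\sigma+\kappa\lambda x^\kappa\ge s_1$.
\end{lemma}

\begin{proof}
Write $p=p_{\vv m,\vv\xi}$, $a=m+\frac12$, and
\[ H(z)=\prod_iq_m(\xi_iz)=\sum_jb_jz^j. \]
The $b_j$ are non-negative. Some $\xi_i$ is at least $1/n$, so $H(z)\ge cz^m$ for $z\ge0$. A Bessel polynomial of even degree has no real zeros \citep{Gro}. Hence $q_m(-z)\ge cq_m(z)$ and $H(-z)\ge cH(z)$ for $z\ge0$, uniformly in $\vv\xi$.

Let $\mathcal L$ be the linear map that sends $q_j$ to $(a-s)_{j-m}/(a)_{j-m}$ for $j\ge m$, and to zero for $j<m$. By the previous proof, $p=\mathcal LH$. The leading coefficient of $q_j$ is $1/(2^j(\frac12)_j)$. So for $j\ge m$, the polynomial $\mathcal Lz^j$ has degree $j-m$ and leading coefficient $(\frac12)_m(-2)^j$. It follows that, for $s\ge1$ and uniformly in $\vv\xi$,
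\[ s^mp(s)=(\tfrac12)_mH(-2s)+O\big(H(2s)/s\big),\qquad s^mp^\sharp(s)\le CH(2s). \]
Here the terms with $j<m$ are $O(s^{m-1})$ and have been absorbed in the error. Thus $p(s)\ge cp^\sharp(s)$ for all $s$ beyond a constant independent of $\vv\xi$.

Now put $v=\zeta-\sigma$. We have $D\phi=\zeta\phi$ and $D\zeta=Dv=-\kappa v$. By induction, $D^j\phi/\phi-\zeta^j$ is a polynomial in $(\zeta,v)$ of degree below $j$, with coefficients depending only on $j$ and $\kappa$. If $\zeta\ge\max(1,\kappa)$, then $0\le v\le2\zeta$, and so
\[ p(D)\phi\ge\big(p(\zeta)-Cp^\sharp(\zeta)/\zeta\big)\phi. \]
This proves the first inequality for large $s_1$. The second holds because $p(0)=1$.
\end{proof}

\begin{lemma}\label{lem:bern}
Let $\beta>0$, let $N\ge\beta+1$ be an integer, and let $\vv Y$ be absolutely continuous on $\R^n_+$ with $\E|\vv Y|^\beta<\infty$. In the norm $\tau\mapsto\int(1+|\vv x|)^\beta\dd|\tau|$, the law of $\vv Y$ is a limit of finite sums $\sum g_{\vv k}\star\vv V_{\vv k}$ with $\min_ik_i\ge N$ and $0\le g_{\vv k}\in C_c^\infty(0,\infty)$.
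\end{lemma}

\begin{proof}
Use the coordinates $x_i=r/u_i$, with $r>0$ and $\vv u$ in the interior of $\Sigma$. We may assume that the density of $\vv Y$ with respect to $\mathrm d\vv u\,\mathrm dr/r$ is smooth with compact support. Write it as $f(r,\vv u)\prod_iu_i^{N-1/2}$. The Bernstein polynomials
\[ \sum_{|\vv j|=M}f(r,\vv j/M)\binom M{\vv j}\prod_iu_i^{j_i} \]
converge uniformly to $f$, and they vanish for $r$ outside a fixed compact set. On that set, $(1+|\vv x|)^\beta\prod_iu_i^{N-1/2}$ is bounded. The resulting measures therefore converge in the stated norm. They have the required form with $\vv k=\vv j+N\vv e$.
\end{proof}

\section{Multivariate power matrix Mittag--Leffler distributions}\label{sec:main}

We first work with any $\kappa>0$ and any factor $Z>0$ satisfying, for some $\beta>0$ and $0<c_Z<\infty$,
\begin{equation}\label{eq:A}
\Prob(Z>x)\sim c_Zx^{-\beta}\quad(x\to\infty),\qquad\E Z^{-\kappa}<\infty.
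\end{equation}
This holds for $Z=Z_\alpha$ and $\kappa=\beta$.

Our vectors will have law proportional to $\tau\star Z$, where
\begin{equation}\label{eq:tau}
\tau=\sum_{\vv k}(Q_{\vv k}(D)\phi_{\vv k})\star\vv V_{\vv k}
\end{equation}
and each $\phi_{\vv k}$ is a linear combination of Weibull log-densities. By \eqref{eq:operator}, the projections of $\tau$ have the algebraic form of matrix-Weibull laws. The next lemma makes both these projections and $\tau\star Z$ positive.

\begin{lemma}\label{lem:main}
Let $n\ge3$ be odd and assume \eqref{eq:A}. There are integers $N>m>\beta$ with the following property. Let $K$ be a finite non-empty set of multi-indices with entries at least $N$, and let $0\le g_{\vv k}\in C_c^\infty(0,\infty)$ for $\vv k\in K$. Put $\vv m=(m,\dots,m)$, $K'=K\cup\{\vv m\}$ and $g_{\vv m}=0$.

For every $\varepsilon>0$ there are $\lambda>0$ and finite linear combinations $\phi_{\vv k}$, $\vv k\in K'$, of the functions $x^\kappa e^{-j\lambda x^\kappa}$, $j\ge1$, such that:
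\begin{enumerate}
\item[(a)] $(Q_{\vv k}(D)\phi_{\vv k})\star Z>0$ on $(0,\infty)$ for each $\vv k\in K'$;
\item[(b)] $\int_0^\infty(1+x)^\beta|Q_{\vv k}(D)\phi_{\vv k}-g_{\vv k}|\,\mathrm dx/x<\varepsilon$ for each $\vv k\in K'$;
\item[(c)] for each $\vv\xi\in\Sigma$, the function $F_{\vv\xi}=\sum_{\vv k\in K'}p_{\vv k,\vv\xi}(D)\phi_{\vv k}$ is a positive multiple of the log-density of $W_{\vv\xi}^{1/\kappa}$, where $W_{\vv\xi}$ is PH of order bounded in $\vv\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an even $m>\beta$ and take $s_1$ from Lemma \ref{lem:pos}. Put $\sigma=\max(s_1,m+1)$ and choose $N\ge\sigma+\kappa$. Let $d=\max_{\vv k\in K'}\deg Q_{\vv k}$. All estimates below are uniform in $\vv\xi$. Define
\[ \omega_b(x)=\min(x^\kappa,x^{-b}),\qquad\|g\|_*=\sup_x\frac{|g(x)|}{\omega_m(x)},\qquad g_*(x)=x^\kappa e^{-x^\kappa}. \]
The heavy tail of $Z$ enters through the inequality
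\begin{equation}\label{eq:dom}
|g\star Z|\le C\|g\|_*\,(g_*\star Z).
\end{equation}
It suffices to prove this for $g=\omega_m$. On bounded intervals, $(\omega_m\star Z)(x)\le x^\kappa\E Z^{-\kappa}$ and $(g_*\star Z)(x)\ge cx^\kappa$. For large $x$, since $m>\beta$,
\[ (\omega_m\star Z)(x)\le\E\min(1,(Z/x)^m)\le Cx^{-\beta}, \]
while $(g_*\star Z)(x)\ge c\,\Prob(x<Z\le2x)\ge cx^{-\beta}$. This proves \eqref{eq:dom}.

Instead of (a) we shall arrange the stronger property
\begin{enumerate}
\item[(a$'$)] $(Q_{\vv k}(D)\phi_{\vv k})\star Z\ge c\,(g_*\star Z)$ for some $c>0$ and all $\vv k\in K'$.
\end{enumerate}
By \eqref{eq:dom} and $m>\beta$, properties (a$'$) and (b) persist under perturbations of the $\phi_{\vv k}$ that are sufficiently small in the norm
\begin{equation}\label{eq:norm}
\max_{j\le d}\|D^j\phi\|_*.
\end{equation}
We first obtain (a$'$) and (b), and then make three such perturbations. All the functions $\phi$ below have the form $x^\kappa h(x^\kappa)$ with $h\in C^\infty[0,\infty)$. In particular, $D^j\phi=O(x^\kappa)$ on bounded intervals.

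\smallskip
\emph{Step 1: functions with power tails.} For $\vv k\in K$ put
\[ \phi_{\vv k}=(g_{\vv k}+\delta g_*)\star B_{\vv k}^{-1}. \]
By \eqref{eq:Q}, $Q_{\vv k}(D)\phi_{\vv k}=g_{\vv k}+\delta g_*$. Fix $\delta>0$ so small that (b) holds for these $\vv k$. Property (a$'$) holds for them as well. The density of $B_{\vv k}$ is at most $Cv^{a_{\vv k}-1}$ and $a_{\vv k}\ge\sigma+\kappa$, so
\begin{equation}\label{eq:decay}
|D^j\phi_{\vv k}|\le C\omega_{\sigma+\kappa},\qquad j\le d,\ \vv k\in K.
\end{equation}
By \eqref{eq:operator} and $1\le U_{\vv k,\vv\xi}\le|\vv V_{\vv k}|$,
\begin{equation}\label{eq:Kpart}
\sum_{\vv k\in K}p_{\vv k,\vv\xi}(D)\phi_{\vv k}=\sum_{\vv k\in K}(g_{\vv k}+\delta g_*)\star U_{\vv k,\vv\xi}\ge c\,g_*.
\end{equation}

For the index $\vv m$, start from $\psi=g_*\star B_{\vv m}^{-1}$. It satisfies $Q_{\vv m}(D)\psi=g_*$ and $|D^j\psi|\le C\omega_{m+1/2}$. Let $\chi$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. For $L\ge1$ put
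\[ \psi_L(x)=\chi(x/L)\psi(x)+(1-\chi(x/L))x^{-\sigma}. \]
Then $\|Q_{\vv m}(D)\psi_L-g_*\|_*=O(L^{-1/2})$. By \eqref{eq:dom} we can fix $L$ so that $(Q_{\vv m}(D)\psi_L)\star Z\ge\frac12(g_*\star Z)$. Set $\phi_{\vv m}=\eta\psi_L$. Fix $\eta>0$ so small that (b) holds for $\vv m$ and, using \eqref{eq:Kpart}, that
\begin{equation}\label{eq:near}
F_{\vv\xi}(x)\ge cx^\kappa,\qquad 0<x\le2L.
\end{equation}
Now (a$'$) and (b) hold for all $\vv k\in K'$.

\smallskip
\emph{Step 2: exponential damping.} Multiply $\phi_{\vv m}$ by $e^{-2\lambda x^\kappa}$, and multiply each $\phi_{\vv k}$, $\vv k\in K$, by $e^{-3\lambda x^\kappa}$. For $l=2,3$ and $j\le d$, the Leibniz rule gives
\begin{equation}\label{eq:leib}
\big|D^j(\phi e^{-l\lambda x^\kappa})-e^{-l\lambda x^\kappa}D^j\phi\big|\le C\lambda x^\kappa(1+\lambda x^\kappa)^de^{-l\lambda x^\kappa}\max_{i\le d}|D^i\phi|,
\end{equation}
with $C$ independent of $\lambda$. For the functions of Step 1, the ratios $|D^i\phi|/\omega_m$ are bounded and vanish at infinity. So the change tends to zero in the norm \eqref{eq:norm} as $\lambda\downarrow0$.

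On $(0,2L]$ the function $F_{\vv\xi}$ changes by at most $C\lambda x^\kappa$, so \eqref{eq:near} persists for small $\lambda$. Let $x>2L$. By \eqref{eq:decay}, \eqref{eq:Kpart} and \eqref{eq:leib}, the indices in $K$ contribute at least $-C\lambda x^{-\sigma}e^{-2\lambda x^\kappa}$ to the new $F_{\vv\xi}$. By Lemma \ref{lem:pos} and $\sigma\ge s_1$, the index $\vv m$ contributes at least $c\eta x^{-\sigma}e^{-2\lambda x^\kappa}$. Neither constant depends on $\lambda$. We can thus fix $\lambda>0$ such that (a$'$) and (b) hold and
\[ F_{\vv\xi}(x)\ge c\,\omega_\sigma(x)e^{-2\lambda x^\kappa},\qquad x>0. \]

\smallskip
\emph{Step 3: a dominant term.} Add $\theta x^\kappa e^{-\lambda x^\kappa}$ to $\phi_{\vv m}$. By Lemma \ref{lem:pos}, this adds at least $c\theta x^\kappa e^{-\lambda x^\kappa}$ to $F_{\vv\xi}$ wherever $\kappa\lambda x^\kappa-\kappa\ge s_1$. On the remaining bounded interval, the change is at most $C\theta x^\kappa$ in absolute value, and we had $F_{\vv\xi}\ge cx^\kappa$ there. Fix $\theta>0$ so small that (a$'$) and (b) hold and
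\begin{equation}\label{eq:lower}
F_{\vv\xi}(x)\ge c\,x^\kappa e^{-\lambda x^\kappa},\qquad x>0.
\end{equation}

\smallskip
\emph{Step 4: finitely many exponentials.} We keep the term added in Step 3 and approximate the functions obtained in Step 2. With $y=x^\kappa$, each of them is $yh(y)$, where $(y\partial_y)^jh=O(e^{-3\lambda y/2})$ for $j\le d$. Consider the norm
\[ \max_{j\le d}\ \sup_{y\ge0}\ e^{\lambda y}|(y\partial_y)^jh(y)|. \]
In this norm $h(y)\chi(y/M)\to h(y)$ as $M\to\infty$. A smooth function with compact support in $[0,\infty)$ can be written as $vH(v)$, with $v=e^{-2\lambda y}$ and $H\in C^\infty[0,1]$. For any such $H$,
\[ |(y\partial_y)^j(vH(v))|\le C(1+y)^de^{-2\lambda y}\|H\|_{C^d[0,1]},\qquad j\le d. \]
Polynomials are dense in $C^d[0,1]$. So $h$ is a limit, in the above norm, of finite linear combinations of the functions $e^{-2j\lambda y}$, $j\ge1$. The corresponding changes in $D^j\phi_{\vv k}$, $j\le d$, are bounded by arbitrarily small multiples of $x^\kappa e^{-\lambda x^\kappa}$. A sufficiently close approximation therefore preserves (a$'$), (b) and \eqref{eq:lower}.

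\smallskip
It remains to verify (c). We now have
\[ F_{\vv\xi}(x)=\kappa ye^{-\lambda y}\big(P_{\vv\xi}(y)+r_{\vv\xi}(y)\big), \]
where the polynomial $P_{\vv\xi}$ comes from the term of Step 3, and $r_{\vv\xi}$ is as in Lemma \ref{lem:order}. The coefficients are polynomial in $\vv\xi$, and $P_{\vv\xi}+r_{\vv\xi}\ge c$ by \eqref{eq:lower}. The function $D^j(ye^{-\lambda y})$ is $ye^{-\lambda y}$ times a polynomial of degree $j$. So for large $y$ and $\zeta=\kappa\lambda y-\kappa$,
\[ P^\sharp_{\vv\xi}(y)\le Cp^\sharp_{\vv m,\vv\xi}(\zeta)\le CP_{\vv\xi}(y), \]
where the second inequality is Lemma \ref{lem:pos}. By Lemma \ref{lem:order}, the functions $e^{-\lambda y}(P_{\vv\xi}+r_{\vv\xi})$ are positive multiples of PH densities of bounded order. This is (c).
\end{proof}

For a signed measure $\mu$ on $\R_+^n$, define
\[ \|\mu\|_\beta=\sup_{t\ge0}\,(1+t)^\beta\,|\mu|\big(\{|\vv x|\ge t\}\big). \]
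This norm dominates total variation. It also measures the error above each threshold relative to a Pareto tail of index $\beta$.

\begin{theorem}\label{th:fixed}
Let $n\ge2$ and assume \eqref{eq:A}. Let $\vv Y$ be absolutely continuous on $\R_+^n$ with $\E|\vv Y|^\beta<\infty$. For every $\varepsilon>0$ there is a harmonic mixture $\vv X$ that is $\F(Z,\kappa)$ in the wide sense, has bounded order, and satisfies
\[ \|\law(\vv X)-\law(Z\vv Y)\|_\beta<\varepsilon. \]
Its law is $\tau\star Z$ for a signed measure $\tau$ on $(0,\infty)^n$ with $\int(1+|\vv x|)^\beta\dd|\tau|<\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:A}, $(1+t)^\beta\Prob(Z|\vv x|\ge t)\le C(1+|\vv x|)^\beta$. Hence, for every signed measure $\tau$,
\begin{equation}\label{eq:bounded}
\|\tau\star Z\|_\beta\le C\int(1+|\vv x|)^\beta\dd|\tau|.
\end{equation}

Let $n$ be odd, and take $N$ from Lemma \ref{lem:main}. Approximate the law of $\vv Y$ by $\sum_{\vv k\in K}g_{\vv k}\star\vv V_{\vv k}$ as in Lemma \ref{lem:bern}. Then apply Lemma \ref{lem:main} and define $\tau$ by \eqref{eq:tau}, with the sum over $K'$. We have $\E|\vv V_{\vv k}|^\beta<\infty$ for $\vv k\in K'$. So (b) allows us to make $\int(1+|\vv x|)^\beta\dd|\tau-\law(\vv Y)|$ arbitrarily small. The total mass of $\tau$ is then close to one, and we divide all the $\phi_{\vv k}$ by it.

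By (a), $\tau\star Z$ is a harmonic mixture, with $\rho_{\vv k}=(Q_{\vv k}(D)\phi_{\vv k})\star Z$. Let $\vv X$ have this law. The required approximation follows from \eqref{eq:bounded}. By \eqref{eq:operator}, the variable $\ip{\vv w}{\vv X}/\gamma(\vv w)$ has log-density
\[ \sum_{\vv k\in K'}(Q_{\vv k}(D)\phi_{\vv k})\star U_{\vv k,\vv\xi}\star Z=F_{\vv\xi}\star Z. \]
In particular $F_{\vv\xi}$ has mass one, and (c) gives
\[ \ip{\vv w}{\vv X}\overset d=Z\big(\gamma(\vv w)^\kappa W_{\vv\xi}\big)^{1/\kappa}. \]

For even $n$, append to $\vv Y$ an independent coordinate that is uniform on $(0,1)$. Apply the result in dimension $n+1$ and delete the last coordinate. Deletion does not increase $\|\cdot\|_\beta$, and it preserves the wide-sense property and the form $\tau\star Z$. The first $n$ coordinates of $\vv V_{(\vv k,k_{n+1})}$ are $(1+G_{n+1}/G)\vv V_{\vv k}$, where $G=G_1+\dots+G_n$, and the two factors are independent. So the resulting law is again a harmonic mixture.
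\end{proof}

We now specialize to $Z=Z_\alpha$ and remove the factor from the target.

\begin{definition}
Let $\mathcal R_\beta$ be the set of absolutely continuous probability laws $\mu$ on $\R_+^n$ such that
\[ t^\beta\,|\mu-\Lambda|\big(\{|\vv x|\ge t\}\big)\to0\qquad(t\to\infty) \]
for some non-zero measure $\Lambda$ on $\R_+^n\setminus\{\vv0\}$ that is finite on $\{|\vv x|\ge1\}$ and satisfies $\Lambda(t\,\cdot)=t^{-\beta}\Lambda$ for $t>0$. The \emph{spectral measure} of $\mu$ is the normalized image of $\Lambda$, restricted to $\{|\vv x|\ge1\}$, under $\vv x\mapsto\vv x/|\vv x|$.
\end{definition}

This is multivariate regular variation in total variation, with a constant slowly varying factor. The measure $\Lambda$ is absolutely continuous, since its singular part is homogeneous and is dominated by $|\mu-\Lambda|$.

\begin{lemma}\label{lem:alpha}
For $\mu\in\mathcal R_\beta$ and $\varepsilon>0$ there are $\alpha\in(0,1)$ and an absolutely continuous $\vv Y$ on $\R_+^n$ with $\E|\vv Y|^\beta<\infty$ and $\|\law(Z_\alpha\vv Y)-\mu\|_\beta<\varepsilon$.
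\end{lemma}

\begin{proof}
Replace $\mu$ by $\Lambda$ on $\{|\vv x|\ge t_0\}$ and normalize. For large $t_0$, this changes $\mu$ arbitrarily little in $\|\cdot\|_\beta$. We may therefore assume that $\mu$ is a mixture of two laws. The first, $\mu_1$, is absolutely continuous and lives on $\{|\vv x|\le t_0\}$. The second is the law of $\Pi\vv\Theta$, where $\Prob(\Pi>x)=x^{-\beta}$ for $x\ge1$ and $\vv\Theta$ has a density on $t_0\Sigma$. We treat the two parts separately as $\alpha\uparrow1$.

By \eqref{eq:smom}, $Z_\alpha\to1$ in probability. Dilations act continuously on $L^1$, so $\mu_1\star Z_\alpha\to\mu_1$ in total variation. This controls the thresholds $t\le2t_0$. For $\alpha\ge\frac12$ we have $|\sin(\pi j\alpha)|\le\pi j(1-\alpha)$ and $\Gamma(j\alpha)\le\sqrt\pi\,(j-1)!$. Thus \eqref{eq:series} gives
\[ \Prob(Z_\alpha\ge x)\le\frac{\sqrt\pi\,(1-\alpha)}{x^\beta-1},\qquad x>1, \]
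which controls the thresholds $t>2t_0$. Hence $\|\mu_1\star Z_\alpha-\mu_1\|_\beta\to0$.

For the second part we use the vector $\Pi^\alpha\vv\Theta$, which is absolutely continuous and has a finite moment of order $\beta$. Let $\widehat S$ have law $\Gamma(1+\alpha)x^{-\alpha}\Prob(S_\alpha\in\mathrm dx)$, let $B\sim\operatorname{Beta}(1+\alpha,1-\alpha)$ be independent of it, and put $J=(\widehat S/B)^\alpha$. By \eqref{eq:smom},
\[ \E J^s=\frac{\Gamma(2-s)}{\Gamma(2-\alpha s)},\qquad\operatorname{Re}s<2. \]
So $J\to1$ in probability and $\E J\to1$, whence $\E|J-1|\to0$. For $\operatorname{Re}s<1$,
\[ \E(Z_\alpha\Pi^\alpha)^{\beta s}=\frac{\Gamma(1-s)}{\Gamma(1-\alpha s)(1-\alpha s)}=\frac{\E J^s}{1-s}. \]
Therefore $Z_\alpha\Pi^\alpha\overset d=J^{1/\beta}\Pi$. A direct comparison of the two Pareto densities gives
\[ \|\law(b\Pi)-\law(\Pi)\|_\beta\le2^{\beta+1}|b^\beta-1|,\qquad b>0. \]
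Conditioning on $J$, we obtain $\|\law(Z_\alpha\Pi^\alpha\vv\Theta)-\law(\Pi\vv\Theta)\|_\beta\le C\,\E|J-1|\to0$. Finally, let $\vv Y$ be the corresponding mixture of $\mu_1$ and $\law(\Pi^\alpha\vv\Theta)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $n\ge2$, $\beta>0$, $\mu\in\mathcal R_\beta$ and $\varepsilon>0$. There are $\alpha\in(0,1)$, an integer $p$ and a random vector $\vv X$ such that:
\begin{enumerate}
\item[(i)] $\vv X$ has a positive density on $(0,\infty)^n$ of the form \eqref{eq:dens}, and $\law(\vv X)\in\mathcal R_\beta$;
\item[(ii)] for every non-zero $\vv w\ge\vv0$ there is a PH representation $(\vv\pi_{\vv w},\vv T_{\vv w})$ of order at most $p$ with
\[ \Prob(\ip{\vv w}{\vv X}>x)=\vv\pi_{\vv w}E_{\alpha,1}(\vv T_{\vv w}x^\beta)\vv e,\qquad x\ge0; \]
\item[(iii)] $\|\law(\vv X)-\mu\|_\beta<\varepsilon$.
\end{enumerate}
\end{theorem}

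\begin{proof}
Apply Lemma \ref{lem:alpha}, and then Theorem \ref{th:fixed} with $Z=Z_\alpha$ and $\kappa=\beta$. It only remains to show that $\law(\vv X)=\tau\star Z_\alpha$ belongs to $\mathcal R_\beta$.

Let $\Lambda_0(\mathrm dr)=\beta r^{-\beta-1}\mathrm dr/\Gamma(1-\alpha)$. The function $\Delta(t)=t^\beta|\law(Z_\alpha)-\Lambda_0|([t,\infty))$ is bounded on $(0,\infty)$ and vanishes at infinity. Let $\Lambda$ be the image of $\Lambda_0\otimes\tau$ under multiplication. It is homogeneous of order $-\beta$ and has finite variation away from the origin. By dominated convergence,
\[ t^\beta\,|\law(\vv X)-\Lambda|\big(\{|\vv x|\ge t\}\big)\le\int|\vv x|^\beta\Delta(t/|\vv x|)\dd|\tau|\to0. \]
The measure $\Lambda$ is non-negative, being the limit of $t^\beta\Prob(\vv X/t\in\cdot\,)$. It is non-zero because $|\vv X|$ has a law in $\F_{\alpha,\beta}$.
\end{proof}

\begin{corollary}\label{cor}
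Let $\law(\vv Y)\in\mathcal R_\beta$ and $\varepsilon>0$. There is a vector $\vv X$ with properties \textup{(i)} and \textup{(ii)} of Theorem \ref{th:main} such that
\[ \sup_{\vv w\ge\vv0,\ \vv w\neq\vv0}\ \sup_{t\ge0}\left|\frac{\Prob(\ip{\vv w}{\vv X}>t)}{\Prob(\ip{\vv w}{\vv Y}>t)}-1\right|<\varepsilon \]
and
\[ \sup_{t\ge0}\big\|\law(\vv X\mid|\vv X|\ge t)-\law(\vv Y\mid|\vv Y|\ge t)\big\|_{\mathrm{TV}}<\varepsilon. \]
Moreover, for each $\beta>0$, the spectral measures of vectors with properties \textup{(i)} and \textup{(ii)} are weakly dense among the probability measures on $\Sigma$.
\end{corollary}

\begin{proof}
The limit measure of $\vv Y$ is non-zero, homogeneous and absolutely continuous, so it charges $\{\min_ix_i>1\}$. Hence $\Prob(\min_iY_i>t)\ge c(1+t)^{-\beta}$ for all $t\ge0$. Normalize $\vv w$ by $\max_iw_i=1$, so that $\min_ix_i\le\ip{\vv w}{\vv x}\le|\vv x|$. Both suprema are then at most $C\|\law(\vv X)-\law(\vv Y)\|_\beta$.

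Convergence in $\|\cdot\|_\beta$ within $\mathcal R_\beta$ implies convergence of the limit measures in total variation on $\{|\vv x|\ge1\}$. Every absolutely continuous law on $\Sigma$ is the spectral measure of some $\Pi\vv\Theta$, and such laws are weakly dense.
\end{proof}

\section{Special structures and examples}\label{sec:ex}

\begin{example}[Joint and portfolio densities]
Let $n$ be odd, $Z=Z_\alpha$ and $\kappa=\beta$. The scalar power Mittag--Leffler density gives
\[ (x^\beta e^{-\lambda x^\beta})\star Z_\alpha=\alpha^{-1}x^\beta E_{\alpha,\alpha}(-\lambda x^\beta). \]
The vectors constructed above are therefore described by $\alpha$, $\beta$, $\lambda$ and finitely many real numbers $b_{\vv k,j}$, through
\[ \Phi_{\vv k}(x)=\sum_jb_{\vv k,j}\,x^\beta E_{\alpha,\alpha}(-j\lambda x^\beta). \]
The joint density is \eqref{eq:dens} with $\rho_{\vv k}=Q_{\vv k}(D)\Phi_{\vv k}$. The density of the portfolio $\ip{\vv w}{\vv X}$ at $x$ is
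\[ \frac1x\sum_{\vv k}\big(p_{\vv k,\vv\xi}(D)\Phi_{\vv k}\big)\big(x/\gamma(\vv w)\big). \]
Both are finite sums of derivatives of Mittag--Leffler functions. For even $n$, the joint density requires one further integration.
\end{example}

\begin{example}[A trivariate building block]
Let $\vv k=(1,1,1)$, and put $e_2=\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3$ and $e_3=\xi_1\xi_2\xi_3$. From \eqref{eq:Q} and \eqref{eq:expand} we get
\[ Q_{\vv k}(s)=\Big(1-\frac{2s}3\Big)\Big(1-\frac{2s}5\Big)\Big(1-\frac{2s}7\Big),\qquad p_{\vv k,\vv\xi}(s)=1-2e_2s-4e_3s(1-s). \]
At $s=1$, formula \eqref{eq:kernel} gives $\E\ip{\vv w}{\vv V_{\vv k}}=7\gamma(\vv w)(1-2e_2)=7|\vv w|$, which is linear in $\vv w$ as it must be.

For $\vv\xi=(\frac12,\frac12,0)$ we have $p_{\vv k,\vv\xi}(2)=0$. If $\phi$ is a linear combination of Weibull log-densities, then $p_{\vv k,\vv\xi}(D)\phi$ has vanishing second moment and cannot be positive. So this block alone does not give PH representations. This is why Lemma \ref{lem:main} combines blocks of different sizes.
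\end{example}

\begin{example}[Matrix-Burr and matrix-Weibull laws]
Let $Z^{-\kappa}$ be gamma with shape $b$ and unit scale. Then $\F(Z,\kappa)$ consists of the matrix-Burr laws of \citet{BY}, with survival functions $\vv\pi(\vv I-x^\kappa\vv T)^{-b}\vv e$. Condition \eqref{eq:A} holds with $\beta=b\kappa$. By Theorem \ref{th:fixed}, wide-sense matrix-Burr vectors with positive densities exist for all $b,\kappa>0$. After rescaling, these univariate laws tend to matrix-Weibull laws as $b\to\infty$. For $\kappa>1$, Theorem \ref{th:rigid} shows that this limiting family has no wide-sense vector with a density. The same holds for $\F(Z,\kappa)$ with $\kappa>1$ and lognormal $Z$.
\end{example}

\section{Conclusion}\label{sec:concl}

For every common tail index, power MML marginals are compatible with a joint density and with closure under non-negative linear combinations. The resulting vectors approximate every law in $\mathcal R_\beta$, including its tail dependence, uniformly over all thresholds. When the mean is finite, the product representations of Section \ref{sec:obs} cannot produce such vectors, but a common stable factor applied to a signed measure does.

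Our proof gives no rate for the number of phases in terms of the accuracy. It also shows only that each spectral measure is a limit of attainable ones. Which spectral measures are attained exactly, and how the models should be fitted to data, remain open.

\end{document}
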